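# Algorithmic Stability of Unsupervised Feature Selection: Lower Bounds and the Price of Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised feature selection keeps $k$ of $m$ features and reconstructs the data from them. Wu and Cheng proved an $O(1/n)$ stability bound for a deterministic, symmetric selector trained on $n$ samples, under assumptions on the sample and the solution. We ask whether any deterministic selector can attain this rate on all distributions, even in expectation.

We consider data in the unit cube, with $m$ at least a large constant multiple of $k$. The only accuracy requirement is to beat a constant predictor by a fixed margin when one feature nearly determines the data. For arbitrary decoders, every such symmetric selector has hypothesis stability at least $e^{-O(k)}/\sqrt n$. Without symmetry, the lower bound is $e^{-O(k)}(\log n)/n$.

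We complement these bounds with linear selectors that compete with principal component analysis of any fixed rank, up to any fixed additive error. For fixed $m$ and $k$, with $k$ above a constant, the optimal rates as $n\to\infty$ are $e^{-\Theta(k)}/\sqrt n$ with symmetry and $\Theta((\log n)/n)$ without it. When $\log n\le m\le n^{O(1)}$, a symmetric selector comes within logarithmic factors of $1/n$ with $O(\log n)$ features, and this order is necessary.

## 1 Introduction

Data with many features are often easier to collect than to interpret. Feature selection reduces their dimension while retaining some of the original measurements. In the unsupervised setting, a selection is commonly judged by how well it reconstructs the complete data.

Stability measures how much the reconstruction loss moves when one training sample changes [2]. Wu and Cheng [1] analyzed it for an autoencoder whose selector keeps the $k$ highest-scoring features. They assume a deterministic algorithm that is symmetric, meaning that it ignores the order of the samples. Their bound has order $1/n$, with constants that depend on the sample and on the learned solution.

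This leaves open whether a better selector or decoder could achieve $1/n$ without such assumptions, at least on average over the sample. We show that it cannot when $k$ is fixed and small relative to $m$. We also show that symmetry, usually adopted for convenience, changes the exponent of $n$. Our contributions are the following, with constants depending on the required accuracy.

- We prove lower bounds for all deterministic selectors with nontrivial accuracy, for $m\ge Ck$ and every $n\ge2$. Their hypothesis stability is at least $e^{-Ck}/\sqrt n$ if they are symmetric, and at least $e^{-Ck}(\log n)/n$ in general.
- We construct an accurate symmetric selector with stability $e^{-ck}/\sqrt n$, for $k\ge C$ and $n$ sufficiently large in terms of $m$ and $k$. Thus the exponential dependence on $k$ is real. A second symmetric selector has stability $O(\log(mn)/n)$ whenever $k\ge C\log n$ and $n\ge C\log m$.
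- We construct an accurate deterministic selector that uses the sample order. It needs only constantly many features and has stability $O(\log m\log n/n)$ whenever $n\ge C\log m\log n$.

After reviewing related work and fixing notation, we describe the three selectors and state the bounds. All proofs are in the Supplementary Material.

## 2 Related work

**Stability in learning theory.** Bousquet and Elisseeff [2] relate uniform stability and the weaker hypothesis stability to generalization. They also prove $O(1/n)$ stability for regularized convex learning. Kutin and Niyogi [3] and Rubinstein and Simma [4] identify an $n^{-1/2}$ barrier for empirical risk minimization over finite classes with several risk minimizers. Those results concern one learning rule. Chakraborty, Luo and Barber [5] study minimax trade-offs between stability and accuracy in mean estimation, including sparse means, and in nonparametric regression.

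**Stability of feature selection.** The closest lower bound is due to Xu, Caramanis and Mannor [6]. They show that algorithms which identify redundant features are not uniformly stable. Our selectors may keep redundant features, shrink their weights gradually and use any decoder, and our lower bounds hold even in expectation. Sun and Melikechi [7] bound the agreement of selected sets across independent datasets, under type I error and power requirements. We study the loss, which can stay nearly unchanged when the selected set changes. To our knowledge, neither the rates above nor the separation caused by symmetry was previously known.

**Techniques.** We locate a hard distribution by a fixed-point theorem, an idea used for replicability by Chase, Moran and Yehudayoff [8]. The logarithmic lower bound uses the argument of Kahn, Kalai and Linial [9], and the corresponding selector is modeled on the tribes function of Ben-Or and Linial [10]. The accuracy analysis follows the column sampling method of Frieze, Kannan and Vempala [11]. Our first rule resembles Lebesgue's staggered brick partition. The other two use averaging samplers [12] and the Occam bound for consistent hypotheses [13].

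## 3 Notations and preliminary

Samples are row vectors in $[0,1]^m$, and $x[i]$ is the $i$-th feature of $x$. We assume $m,n\ge2$. The loss and risk of a reconstruction map $h$ are
$$\ell(h,x)=\frac1m\|x-h(x)\|_2^2,\qquad L(h)=\mathbb E_{x\sim P}\,\ell(h,x).$$
This is the loss of [1] after the data are scaled by $m^{-1/2}$, so that they have norm at most one.

Let $S=(x_1,\dots,x_n)$ be drawn from $P^n$. We write $S^{\setminus j}$ for $S$ with $x_j$ removed, and $S^j$ for $S$ with $x_j$ replaced by an independent draw.

A *$k$-selector* is a deterministic measurable algorithm $A$ whose output $A_S:[0,1]^m\to\mathbb R^m$ depends on at most $k$ features. The features and the decoder may depend arbitrarily on $S$. The selector is *symmetric* if permuting $S$ does not change $A_S$.

**Definition 1 (Stability).** With an independent test point $z\sim P$, let
$$\beta(A)=\sup_P\max_j\,\mathbb E\,|\ell(A_S,z)-\ell(A_{S^j},z)|,$$
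$$\beta_\infty(A)=\sup_P\max_j\,\mathbb E\,\|\ell(A_S,\cdot)-\ell(A_{S^j},\cdot)\|_\infty .$$

The first quantity is hypothesis stability in its replace-one form. The second averages the quantity bounded in Corollary A of the supplement to [1]. Clearly $\beta\le\beta_\infty$. We prove lower bounds for $\beta$ and upper bounds for $\beta_\infty$, so every result applies to both.

**Definition 2 (Accuracy).** Let $\mathrm{PCA}_s(P)$ be the least risk of a linear map of rank at most $s$.

1. A selector is *$(s,\varepsilon)$-accurate* if $\mathbb E L(A_S)\le \mathrm{PCA}_s(P)+\varepsilon$ for every $P$.
2. For $\gamma\in(0,1/8)$, it is *$\gamma$-useful* if $\mathbb E L(A_S)\le 1/4-\gamma$ for every $P$ on $\{0,1\}^m$ under which some map $x\mapsto(x[i],\dots,x[i])$ has risk at most $\gamma$.

Usefulness asks very little, since predicting $1/2$ everywhere has risk $1/4$ on binary data. An $(s,\varepsilon)$-accurate selector with $s\ge1$ and $0<\varepsilon<1/4$ is $\gamma$-useful for $\gamma=(1/4-\varepsilon)/2$.

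## 4 Method

Fix $s\ge1$ and $\varepsilon\in(0,1)$, and put $\xi=\varepsilon/(10s)$. Each of our selectors chooses a tuple $J=J(S)\in\{1,\dots,m\}^k$, with repetitions allowed, and then fits the same decoder.

**Decoder.** Let $\phi_J(x)=(x[i])_{i\in J}/\sqrt k$. We output $A_S(x)=\sqrt m\,\phi_J(x)W$, where $W\in\mathbb R^{k\times m}$ minimizes
$$\frac1n\sum_{j=1}^n\Big\|\frac{x_j}{\sqrt m}-\phi_J(x_j)W\Big\|_2^2+\xi\|W\|_{\mathrm F}^2.\tag{1}$$
This is a linear selector network of the form used in [1], with latent dimension $k$.

**Violating pairs.** Define
$$d_J(x,x')=\Big|\langle\phi_J(x),\phi_J(x')\rangle-\frac1m\langle x,x'\rangle\Big|.$$
The pair $(x,x')$ *violates* $J$ if $d_J(x,x')>\xi$. A *$\zeta$-list* is an ordered list of tuples such that every pair violates at most a $\zeta$ fraction of them. We use the $\zeta$-lists of length $O(m/\zeta)$ supplied by Lemma E.

**Rule 1: react only to rare points.** Round every coordinate of every sample down to a multiple of $\xi/2$. Let $z_1,\dots,z_N$ be all possible rounded points, and let $c_r$ count the samples rounded to $z_r$. Put $\tau=e^{-k\xi^2/2}$. Choose $\delta\le\xi^2/(6N)$ such that $\tau/\delta$ is an integer at least $2$.

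Fix a decision tree with $N$ levels. Each node has one threshold in every interval $((i-1)\delta,i\delta)$, $1\le i\le\tau/\delta$, and it has $\tau/\delta+1$ children. All thresholds in the whole tree are distinct.

At level $r$, let $y_r$ be the largest threshold of the current node that is at most $c_r/n$, or $0$ if there is none. Move to the corresponding child. Stop when $y_1+\dots+y_r\ge1-\xi^2$ or $r=N$, and set the remaining entries of $y$ to zero. Select the first tuple $J$ minimizing
$$\sum_{r,r'}y_ry_{r'}\,\mathbf 1\{(z_r,z_{r'})\text{ violates }J\}.\tag{2}$$

The rule does not distinguish between frequencies above $\tau$. It can afford this because one tuple can serve exponentially many points at once.

**Rule 2: keep the first unviolated tuple.** Fix an $n^{-2}$-list. Select its first tuple that is violated by no pair $(x_i,x_j)$ with $i\ne j$. A union bound shows that one exists.

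**Rule 3: test on batches.** Fix a $\xi^2$-list, and let $T=\lceil\xi^{-4}\log n\rceil$. Divide the sample by position into $G=\lfloor n/(2T)\rfloor$ disjoint batches, each made of $T$ disjoint pairs. A batch *refutes* $J$ if more than $2\xi^2T$ of its pairs violate $J$. Select the first tuple that no batch refutes. If there is none, select the first tuple of the list.

Rules 1 and 2 are symmetric. Rule 3 uses the sample order.

## 5 Algorithmic stability and its limits

**Lower bounds.** Our first result places no restriction on the decoder.

**Theorem 1 (Lower Bounds).** *Let $\gamma\in(0,1/8)$, $k\ge1$ and $m\ge\lceil18k/\gamma\rceil$. There is a constant $C$, depending only on $\gamma$, such that every $\gamma$-useful $k$-selector $A$ satisfies the following for every $n\ge2$.*

*(a) If $A$ is symmetric, then $\beta(A)\ge e^{-Ck}/\sqrt n$.*

*(b) In all cases, $\beta(A)\ge e^{-Ck}(\log n)/n$.*

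The hard distribution may depend on $A$ and $n$. On it, one feature has risk at most $\gamma$ when used with the all-ones encoder and decoder. The obstruction therefore persists when these matrices are held fixed, as they are in the analysis of [1].

Theorem 1 of [1] has the form
$$\|\ell(A_S,\cdot)-\ell(A_{S^{\setminus j}},\cdot)\|_\infty\le \frac{K(S,j)}{n-1}.$$
A replacement consists of a deletion and an insertion. Hence, for any useful symmetric selector, part (a) forces $\sup_P\mathbb E K(S,j)\ge e^{-Ck}\sqrt n/4$. This does not contradict their conditional statement. It shows that, for fixed $k$, its constants cannot be bounded independently of $n$ and $P$, even on average.

**Symmetric selectors.** In the next two theorems, $c,C>0$ depend only on $s$ and $\varepsilon$.

**Theorem 2 (Symmetric Upper Bounds).**

*(a) If $k\ge C$ and $n\ge n_0(m,k,s,\varepsilon)$, then Rule 1 is $(s,\varepsilon)$-accurate and $\beta_\infty\le e^{-ck}/\sqrt n$.*

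*(b) If $k\ge C\log n$ and $n\ge C\log m$, then Rule 2 is $(s,\varepsilon)$-accurate and $\beta_\infty\le C\log(mn)/n$.*

Part (a) is asymptotic: our $n_0$ is doubly exponential in $m$, although the stability bound does not involve $m$.

**Selectors that use the order.** Without symmetry, a constant number of features is enough to approach $1/n$.

**Theorem 3 (Order-Dependent Upper Bound).** *If $k\ge C$ and $n\ge C\log m\log n$, then Rule 3 is $(s,\varepsilon)$-accurate and $\beta_\infty\le C\log m\log n/n$.*

**Corollary 1 (Optimal Rates).** *Fix $s\ge1$ and $\varepsilon\in(0,1/4)$, and consider $(s,\varepsilon)$-accurate $k$-selectors.*

*(a) Fix $k\ge C$ and $m\ge Ck$. For all sufficiently large $n$, the infimum of $\beta$ over symmetric selectors lies between $e^{-Ck}/\sqrt n$ and $e^{-ck}/\sqrt n$. Over all deterministic selectors it is $\Theta((\log n)/n)$, with constants that may depend on $k$ and $m$.*

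*(b) Fix $a\in(1/2,1)$, and let $\log n\le m\le n^{O(1)}$. As $n\to\infty$, the least $k$ for which a symmetric selector has $\beta\le n^{-a}$ is $\Theta(\log n)$. Without symmetry it is $O(1)$.*

*Proof.* Combine Theorems 1–3. For the lower bound in (b), either Theorem 1(a) applies and gives $k\ge(a-1/2)(\log n)/C$, or $m<\lceil18k/\gamma\rceil$ and so $k=\Omega(\log n)$. ∎

## 6 Discussion and conclusion

For fixed $k$ and $m\ge Ck$, no useful deterministic selector has $O(1/n)$ stability on all distributions, even in expectation. The order of the samples suffices to recover this rate up to a logarithm. Under symmetry the rate is $n^{-1/2}$, but its leading constant falls exponentially with $k$.

Determinism matters here. If $J$ is drawn uniformly and the same draw is used for $S$ and $S^j$, Lemma D gives $O(1/n)$ stability. Our upper bounds hold in expectation over the sample and do not assert uniform stability.

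Two questions remain open. One is whether Theorem 2(a) holds at polynomial sample sizes, with an additional term of order $\mathrm{polylog}(mn)/n$. The other is the exact dependence on $k$ and $m$ without symmetry.

---

# Supplementary Material

## 1 Proofs of Theorems 1, 2 and 3

We begin with two known facts and five lemmas. The first fact uses the Efron–Stein decomposition $f=\sum_{I\subseteq\{1,\dots,n\}}f_I$. We write $f^{\le d}=\sum_{|I|\le d}f_I$.

**Theorem A (Hypercontractivity [14, Chapter 10]).** *Suppose $P$ has finite support and gives every support point mass at least $\alpha$. Under $P^n$, every real function $f$ satisfies $\|f^{\le d}\|_4\le(\sqrt3\,\alpha^{-1/4})^d\|f^{\le d}\|_2$. By Hölder's inequality, it follows that*
$$\|f^{\le d}\|_2^2\le(3/\sqrt\alpha)^d\|f\|_{4/3}^2 .$$

**Property A (de Moivre).** *If $B\sim\mathrm{Bin}(n',p')$ and $t\ge1$ is an integer, then*
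$$t(1-p')\Pr(B=t)=\mathbb E[(B-\mathbb EB)\mathbf 1\{B\ge t\}]=-\mathbb E[(B-\mathbb EB)\mathbf 1\{B<t\}].$$

The first lemma extracts from any useful selector a statistic that must fluctuate.

**Lemma A.** *Let $D=\lceil18k/\gamma\rceil\le m$ and $\alpha=\gamma2^{-D}$, and let $A$ be a $\gamma$-useful $k$-selector. There are a distribution $P$ on $2^D$ points, each of mass at least $\alpha$, and a function $F(S)\in[0,1]$ such that*
$$\mathbb E|F-\mathbb EF|\ge\frac{2\gamma}{D^2},\qquad \max_j\mathbb E|F(S)-F(S^j)|\le\frac{\beta(A)}{\alpha}.$$
*If $A$ is symmetric, so is $F$.*

*Proof.* Partition the features into $D$ groups of nearly equal size. Group $b$ contains a fraction $\omega_b\le2/D$ of the features. For $u\in\{0,1\}^D$, let $X(u)$ be the vector equal to $u_b$ throughout group $b$. Call a group *selected* if it contains a selected feature.

*Step 1: the distribution.* For $q\in[0,1]^D$, let $U$ have independent coordinates $U_b\sim\mathrm{Bernoulli}(1-q_b)$. Define
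$$P_q=\gamma\,\mathrm{Unif}\{X(u):u\in\{0,1\}^D\}+\frac{1-\gamma}2\big(\delta_{X(0)}+\mathrm{Law}(X(U))\big).$$
Let $\sigma_b(q)$ be the probability that group $b$ is selected when $S\sim P_q^n$. It is a polynomial in $q$. By Brouwer's theorem, there is a $q$ satisfying
$$q_b=\min\{1,\max\{0,8\sigma_b(q)-1\}\}\qquad\text{for all }b.$$
Take $P=P_q$. If $q_b<1$, then $\sigma_b<1/4$. If $q_b>0$, then $\sigma_b>1/8$. Since $\sum_b\sigma_b\le k$, at most $8k$ groups have $q_b>0$. Call the other groups *clean*.

Copying a feature from a clean group has risk at most $\gamma/2+8k/D\le\gamma$. Therefore
$$\mathbb EL(A_S)\le1/4-\gamma.\tag{3}$$

*Step 2: second differences of the loss.* Put $f_S(u)=\ell(A_S,X(u))$. For a function $f$ on $\{0,1\}^D$, let $\partial_bf(u)$ be its value with $u_b=1$ minus its value with $u_b=0$. Let $h_b(u)$ be the average of the coordinates of $A_S(X(u))$ in group $b$.

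If $b$ is not selected, the reconstruction does not depend on $u_b$. Expanding the squares gives
$$\partial_bf_S(u)=\omega_b(1-2h_b(u)).\tag{4}$$
For $a\ne b$, define
$$F_{a,b,u}(S)=\min\{1,|\partial_a\partial_bf_S(u)|\}.$$
By (4), this vanishes if neither $a$ nor $b$ is selected. When $q_a,q_b<1$, it therefore vanishes with probability at least $1/2$. Among all triples $(a,b,u)$ with $q_a,q_b<1$, choose one maximizing $\mu=\mathbb EF_{a,b,u}$, and call its function $F$.

*Step 3: accuracy forces $\mu$ to be large.* Fix $S$ and $U$. Let $b$ be clean and unselected, and put $\Delta_b=h_b(U)-h_b(0)$. Since $U_b=1$, the contribution of group $b$ to $\frac12(f_S(0)+f_S(U))$ is at least
$$\frac{\omega_b}2\big(h_b(0)^2+(1-h_b(U))^2\big)\ge\frac{\omega_b}4(1-\Delta_b)^2\ge\frac{\omega_b}4-\frac14\min\{1,2\omega_b|\Delta_b|\}.$$
Let $U^{<a}$ be $U$ with coordinates $a,\dots,D$ set to zero. By (4), $2\omega_b|\Delta_b|=|\partial_bf_S(U)-\partial_bf_S(0)|$. Changing one coordinate at a time gives
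$$\min\{1,2\omega_b|\Delta_b|\}\le\sum_{a\ne b:\,U_a=1}F_{a,b,U^{<a}}(S).$$
Almost surely, every $a$ in this sum has $q_a<1$.

The clean unselected groups have total weight at least $1-18k/D\ge1-\gamma$. Sum over them, and average over independent $S$ and $U$. This yields
$$\mathbb EL(A_S)\ge\frac{(1-\gamma)^2}4-\frac{D^2\mu}4\ge\frac14-\frac\gamma2-\frac{D^2\mu}4.$$
Together with (3), this gives $\mu\ge2\gamma/D^2$. Since $\Pr(F=0)\ge1/2$,
$$\mathbb E|F-\mu|=2\,\mathbb E(\mu-F)_+\ge\mu.$$

Finally, $|F(S)-F(S^j)|$ is at most the sum of $|f_S-f_{S^j}|$ over four distinct points. Each has mass at least $\alpha$, which proves the second inequality. The function $F$ depends on $S$ only through $A_S$, so it inherits symmetry. ∎

**Lemma B.** *Let $P$ be as in Theorem A. Let $F$ be symmetric, with $\mathbb E|F(S)-F(S^j)|\le\eta$ for all $j$. Then $\mathbb E|F-\mathbb EF|\le2\eta\sqrt{n/\alpha}$.*

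*Proof.* Let $g=\operatorname{sign}(F-\mathbb EF)$, which is symmetric. Let $F_j$ and $g_j$ be the martingale differences of $F$ and $g$ obtained by revealing $x_1,\dots,x_n$ in order. Then
$$\mathbb E|F-\mathbb EF|=\operatorname{Cov}(F,g)=\sum_j\mathbb E[F_jg_j].$$
Since $F_j=\mathbb E[F(S)-F(S^j)\mid x_1,\dots,x_j]$, we have $\mathbb E|F_j|\le\eta$.

Fix $x_1,\dots,x_{j-1}$ and put $r=n-j+1$. For a support point $z$, let $N_z$ count its occurrences among $x_j,\dots,x_n$. By symmetry,
$$\mathbb E[g\mid x_j=z]=\mathbb E\Big[g\,\frac{N_z}{rP(z)}\Big].$$
Hence, when $x_j=z$,
$$|g_j|\le\mathbb E\Big|\frac{N_z}{rP(z)}-1\Big|\le\frac1{\sqrt{r\alpha}}.$$
Summing over $r=1,\dots,n$ proves the lemma. ∎

The next lemma is the argument of [9], written for bounded real functions.

**Lemma C.** *Let $P$ be as in Theorem A, and put $\Lambda=\log(3/\sqrt\alpha)$. If $F$ takes values in $[0,1]$ and $\mathbb E|F(S)-F(S^j)|\le\eta$ for all $j$, then*
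$$\eta\ge\frac{\operatorname{Var}(F)\log n}{12\Lambda n}.$$

*Proof.* Let $H_j=F-\mathbb E_{x_j}F=\sum_{I\ni j}F_I$. Then $|H_j|\le1$ and $\mathbb E|H_j|\le\eta$. Consequently $\|H_j\|_2^2\le\eta$ and $\|H_j\|_{4/3}^2\le\eta^{3/2}$. For $d=\lfloor(\log n)/(4\Lambda)\rfloor$, Theorem A gives
$$\operatorname{Var}(F)\le\sum_j\|H_j^{\le d}\|_2^2+\frac1{d+1}\sum_j\|H_j\|_2^2\le n^{5/4}\eta^{3/2}+\frac{4\Lambda n\eta}{\log n}.$$
One of the two terms is at least $\operatorname{Var}(F)/2$. If it is the second, the claim is immediate. If it is the first, then $\eta\ge\frac12\operatorname{Var}(F)\,n^{-5/6}$. The claim follows from $n^{1/6}\ge(\log n)/6$ and $\Lambda\ge1$. ∎

For the upper bounds, let $v_J(S)$ be the fraction of the $n^2$ ordered sample pairs that violate $J$. Since $d_J\le1$,
$$e_J(S):=\Big(\frac1{n^2}\sum_{i,j}d_J(x_i,x_j)^2\Big)^{1/2}\le\xi+\sqrt{v_J(S)}.\tag{5}$$

**Lemma D.** *For any selection rule $J(\cdot)$ followed by the decoder (1),*
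$$\beta_\infty\le\frac{16}{\xi^2n}+\frac4\xi\sup_P\max_j\Pr\big(J(S)\ne J(S^j)\big).$$
*If $\beta_\infty\le\varepsilon/10$ and $\mathbb E\,e_{J(S)}(S)\le8\xi$ for every $P$, then the selector is $(s,\varepsilon)$-accurate.*

*Proof.* Comparison with $W=0$ shows that the minimizer of (1) has $\|W\|_{\mathrm F}\le\xi^{-1/2}$. On this ball the loss is at most $4/\xi$, and it is $\rho$-Lipschitz in $W$ with $\rho=4\xi^{-1/2}$.

Suppose $J(S)=J(S^j)$, and let $W,W'$ be the two minimizers. As in [2], strong convexity gives
$$2\xi\|W-W'\|_{\mathrm F}^2\le\frac{2\rho}n\|W-W'\|_{\mathrm F}.$$
The losses therefore differ by at most $\rho^2/(\xi n)=16/(\xi^2n)$. If the tuples differ, the losses differ by at most $4/\xi$. This proves the first claim.

Let $Y$ have rows $x_j/\sqrt{nm}$, and let $\Psi$ have rows $\phi_J(x_j)/\sqrt n$. Put $Q=\Psi\Psi^{\mathrm T}$ and $R=\xi(Q+\xi I)^{-1}$. The training error is $\|RY\|_{\mathrm F}^2$. Moreover,
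$$\|R\|_{\rm op}\le1,\qquad\|RQR\|_{\rm op}\le\xi/4,\qquad\|YY^{\mathrm T}-Q\|_{\mathrm F}=e_J(S).$$
If $\Pi$ projects onto the top $s$ right singular vectors of $Y$, then
$$\|RY\|_{\mathrm F}^2\le\|Y(I-\Pi)\|_{\mathrm F}^2+s\|RY\|_{\rm op}^2\le\|Y(I-\Pi)\|_{\mathrm F}^2+s\big(\xi/4+e_J(S)\big).$$
The first term is the least training error at rank $s$, so its expectation is at most $\mathrm{PCA}_s(P)$. The second has expectation at most $9\varepsilon/10$.

Finally, $\mathbb EL(A_S)=\mathbb E\ell(A_{S^j},x_j)$ for every $j$. The expected risk therefore exceeds the expected training error by at most $\beta_\infty$. ∎

**Lemma E.** *If $4e^{-k\xi^2/2}\le\zeta\le1$, there is a $\zeta$-list of length $M\le Cm/\zeta$, where $C$ depends only on $\xi$.*

*Proof.* The value $d_J(x,x')$ is the error of the average over $J$ for the vector $(x[i]x'[i])_i\in[0,1]^m$. Rounding this vector down to multiples of $\xi/4$ changes the error by at most $\xi/2$. There are at most $(1+4/\xi)^m$ rounded vectors.

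Draw $M$ tuples independently and uniformly. For a fixed rounded vector, each tuple has error above $\xi/2$ with probability at most $2e^{-k\xi^2/2}\le\zeta/2$, by Hoeffding's inequality. By Chernoff's inequality, more than $\zeta M$ tuples do so with probability at most $e^{-\zeta M/6}$. A union bound completes the proof. ∎

### 1.1 Proof of Theorem 1

Take $P$ and $F$ from Lemma A, and put $\eta=\beta(A)/\alpha$. If $A$ is symmetric, Lemma B gives
$$\beta(A)\ge\frac{\gamma\,\alpha^{3/2}}{D^2\sqrt n}.$$
In general, $\operatorname{Var}(F)\ge(\mathbb E|F-\mathbb EF|)^2\ge4\gamma^2/D^4$, so Lemma C gives
$$\beta(A)\ge\frac{\gamma^2\alpha}{3D^4\log(3/\sqrt\alpha)}\cdot\frac{\log n}n.$$
Since $D=\lceil18k/\gamma\rceil$ and $\alpha=\gamma2^{-D}$, both coefficients are at least $e^{-Ck}$. ∎

### 1.2 Proof of Theorem 2

**Part (a).** Take $k$ large enough that $\tau\le\xi^2/8$.

*Step 1: distortion.* The entries of $y$ sum to at most one. A fixed pair violates a uniform tuple with probability at most $2e^{-2k\xi^2}=2\tau^4$. Hence the minimum in (2) is at most $2\tau^4$.

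There are three kinds of levels.

- If $y_r$ is the top threshold of its node, then $y_r\ge\tau/2$, so $c_r/n\le2y_r/\tau$.
- At any other visited level, $0\le c_r/n-y_r\le2\delta$.
- The unvisited levels have total empirical mass at most $\xi^2$.

Thus the rounded empirical distribution is the sum of a measure bounded by $2y/\tau$ and a measure of mass at most $2N\delta+\xi^2\le4\xi^2/3$. The fraction of rounded pairs that violate the selected tuple is at most
$$\frac4{\tau^2}\cdot2\tau^4+\frac83\xi^2\le4\xi^2.$$
Rounding changes each $d_J$ by at most $2\xi$. Applying (5) to the rounded sample gives $e_{J(S)}(S)\le5\xi$ for every $S$.

*Step 2: pruning the tree.* Fix $P$, and let $p_r$ be the probability of rounding to $z_r$. Let $c^-$ be the count vector of $S^{\setminus j}$, which we also feed to the tree with denominator $n$. Both $S$ and $S^j$ extend $S^{\setminus j}$, and they have the same law. Therefore
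$$\Pr(J(S)\ne J(S^j))\le2\Pr(c\text{ and }c^-\text{ reach different leaves}).\tag{6}$$

Let $g>0$ be the least distance between two members of the set consisting of $0$ and all thresholds. It does not depend on $P$ or $n$, and $g<\delta$. Assume $n\ge4/g$. Call a threshold $\theta$ at level $r$ *critical* if $|\theta-p_r|<g/2$. Across all nodes of a level, at most one threshold is critical.

Prune the tree by answering every noncritical comparison with $p_r$ in place of $c_r/n$. Every node now has at most two children, and each level has at most one branching node. If $|c_r/n-p_r|<g/4$ for all $r$, the original and pruned trees agree on both $c$ and $c^-$. This condition fails with probability at most $2Ne^{-ng^2/8}$. From now on we work in the pruned tree.

*Step 3: one branching node.* Consider a branching node at level $r$, with critical threshold $\theta$, and put $t=\lceil n\theta\rceil$. Then $g/2\le p_r\le2\tau$. Let $\pi_r$ be the smaller of the probabilities that $c$ reaches its two children.

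The paths of $c$ and $c^-$ separate here exactly when $c$ reaches the node, $c_r=t$, and $x_j$ rounds to $z_r$. This has probability
$$w_r=\frac tn\Pr(c\text{ reaches the node},\ c_r=t).$$

Whether $c$ reaches the node is determined by the counts at its branching ancestors. Each such ancestor $r'$ has $p_{r'}\le y_{r'}+3\delta$. The walk has not stopped, so their total mass is at most
$$1-\xi^2+3N\delta\le1-\xi^2/2.$$
Conditionally on their counts, $c_r$ is binomial with parameters $n'\le n$ and $p'$, where
$$p_r\le p'\le2p_r/\xi^2\le1/2.$$
Since $np'\ge1$, its fourth central moment is at most $3(np')^2+np'\le4(np')^2$.

Let $H$ be the conditional probability of reaching the child whose unconditional probability is $\pi_r$. On the event that the node is reached, Property A and Hölder's inequality give
$$t\Pr(c_r=t\mid\text{ancestor counts})\le2\sqrt{2np'}\,H^{3/4}.$$
Since $\mathbb EH=\pi_r$, Jensen's inequality yields
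$$w_r\le\frac4\xi\sqrt{\frac{p_r}n}\;\pi_r^{3/4}.\tag{7}$$

*Step 4: summing over the tree.* For $u\in(0,1]$, consider the subtree of nodes reached with probability at least $u$. Its leaves correspond to disjoint events, so there are at most $1/u$ of them. It therefore has at most $1/u$ nodes with two children. It follows that the $i$-th largest $\pi_r$ is at most $1/i$.

Each level occurs at most once among the branching nodes, so their masses $p_r$ sum to at most one. By Hölder's inequality,
$$\sum_r\pi_r^{3/4}p_r^{1/2}\le\Big(\sum_{i\ge1}i^{-9/8}\Big)^{2/3}\Big(\sum_rp_r^{3/2}\Big)^{1/3}\le9^{2/3}(2\tau)^{1/6}\le5\tau^{1/6}.$$
Combining this with (6) and (7) gives
$$\Pr(J(S)\ne J(S^j))\le\frac{40\,e^{-k\xi^2/12}}{\xi\sqrt n}+4Ne^{-ng^2/8}.$$
This bound is uniform in $P$. For $k\ge C$ and $n\ge n_0$, Lemma D gives $\beta_\infty\le e^{-k\xi^2/24}/\sqrt n\le\varepsilon/10$. Accuracy follows from Step 1 and Lemma D.

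**Part (b).** For $k\ge C\log n$, Lemma E supplies the list, with $M\le Cmn^2$. Only diagonal pairs can violate the selected tuple. Hence $v_{J(S)}(S)\le1/n$, and $e_{J(S)}(S)\le2\xi$ once $n\ge\xi^{-2}$.

Apply the same rule and list to $S^-=S^{\setminus j}$. For a collection $V$ of points, let $u_J(V)$ be the probability that a fresh point forms a violating pair for $J$ with some member of $V$. Adding a point cannot restore a rejected tuple. Therefore
$$\Pr(J(S)\ne J(S^j))\le2\,\mathbb E\,u_{J(S^-)}(S^-).$$

For $n\ge4$, split $S^-$ by position into two parts, each of size at least $n/4$. If $u_J(S^-)>u$, then one part $V$ has $u_J(V)>u/2$. If $S^-$ also contains no violating pair for $J$, the other part avoids a set of mass greater than $u/2$ determined by $V$. Independence of the parts and a union bound give
$$\Pr\big(u_{J(S^-)}(S^-)>u\big)\le\min\{1,2Me^{-un/8}\}.$$
Integrating over $u$ gives $\mathbb E\,u_{J(S^-)}(S^-)\le8(1+\log(2M))/n$.

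Lemma D now yields $\beta_\infty\le C\log(mn)/n$. This is at most $\varepsilon/10$ when $n/\log m$ exceeds a sufficiently large constant, so accuracy follows as well. ∎

### 1.3 Proof of Theorem 3

For $k\ge C$, Lemma E supplies the list, with $M\le Cm$. The assumption on $n$ ensures $G\ge2$.

*Stability.* If $x_j$ belongs to no batch, replacing it leaves the selection unchanged. Otherwise, let $J^-$ be the first tuple that the other $G-1$ batches do not refute. If there is none, both $S$ and $S^j$ give the default tuple. If there is one, both give $J^-$ unless the old or the new version of the remaining batch refutes it.

A tuple that a fresh batch refutes with probability greater than $u$ survives $G-1$ batches with probability at most $e^{-u(G-1)}$. Taking a union bound over the list and integrating over $u$ gives
$$\Pr(J(S)\ne J(S^j))\le\frac{2(1+\log M)}{G-1}.$$
By Lemma D, $\beta_\infty\le C\log m\log n/n$. This is at most $\varepsilon/10$ when $n/(\log m\log n)$ exceeds a sufficiently large constant.

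*Accuracy.* Let $v_J(P)$ be the probability that two independent points violate $J$. By averaging, some tuple in the list has $v_J(P)\le\xi^2$. By Hoeffding's inequality, each batch refutes it with probability at most $e^{-2\xi^4T}\le n^{-2}$. Thus some tuple survives with probability at least $1-1/n$.

Similarly, a tuple with $v_J(P)>3\xi^2$ survives all batches with probability at most $n^{-2G}$. Our assumption on $n$ gives $Mn^{-2G}\le1/n$. Hence
$$\mathbb E\,v_{J(S)}(P)\le3\xi^2+2/n.$$

For fixed $J$, the statistic $v_J(S)$ has mean at most $v_J(P)+1/n$. It changes by at most $2/n$ when one sample changes. The bounded-differences moment bound gives
$$\mathbb E\max_J\big(v_J(S)-v_J(P)\big)\le\frac1n+\sqrt{\frac{2\log M}n},$$
where the maximum is over the list. Thus $\mathbb E\,v_{J(S)}(S)\le4\xi^2$ under the assumption on $n$. By (5), $\mathbb E\,e_{J(S)}(S)\le3\xi$, and Lemma D completes the proof. ∎
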